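\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Feasibility and message dimension of separable Lyapunov designs for consensus-based observer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
LMI and Riccati designs of consensus-based observers usually certify convergence by a sum of quadratic forms in the local errors. We consider continuous-time linear plants and nodes which all transmit the same linear function $H\hat x_i$ of their estimates. We give necessary and sufficient conditions for such a design to exist on an arbitrary digraph, and then ask how small the rank of $H$ can be. Suppose the graph is strongly connected and the plant is jointly detectable. Let $b$ be the least number of scalar combinations of local measurements whose broadcast makes the plant detectable at every node. If the plant has no imaginary eigenvalues, the least rank lies between $b/(1+3\delta)$ and $b$, where $\delta$ depends only on the location of the unstable eigenvalues. If its eigenvalues in the closed right half-plane are simple and imaginary, the least rank is exactly $\lceil(\sqrt{8b+1}-1)/2\rceil$. We also exhibit networks which can be stabilized using scalar messages, although every separable design must transmit the whole estimate.
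\end{abstract}

\section{Introduction}

In a consensus-based observer network, each node corrects its estimate of the plant state using its own measurements and its disagreement with its neighbours. The gains are commonly found from linear matrix inequalities (LMIs) or Riccati inequalities~\cite{U11,UL11,Han1}. These methods are tractable because their Lyapunov function is \emph{separable}: it is a sum of quadratic forms, one for each node. To save communication, the nodes may exchange partial estimates $H\hat x_i$ instead of the vectors $\hat x_i$.

Ugrinovskii~\cite{U13} pointed out that no system theoretic or graph theoretic description was available of when such design conditions are feasible. He also raised the question of finding economical matrices $H$. He obtained conditions for detectability of the stacked error dynamics, which is necessary for any design to succeed, but is not sufficient~\cite[Remark~2]{U14}. Detectability requires little of $H$. For a jointly detectable plant with distinct eigenvalues and a strongly connected graph, almost every $H$ with a single row is enough~\cite[Corollary~1]{U13}.

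Later work has concentrated on the exchange of full estimates. Distributed observers then exist exactly when every source component of the graph is jointly detectable~\cite{PM,WM,MS}. For $H=I$, separable designs are known to be feasible for jointly observable plants on strongly connected graphs~\cite{Han1,Han2}; see also~\cite{KSC}. Recent papers give solvability conditions for particular discrete-time structures~\cite{Fattore,Zhao}, and~\cite{Yan} shortens the messages by distributing a centralized observer with a low rank gain. To our knowledge, neither an exact feasibility criterion for a general $H$ nor the message dimension required by separable designs has been found.

This paper addresses both questions for continuous-time plants and a matrix $H$ common to all nodes. First, we attach to each node a convex cone, which consists of covariances of the messages produced by errors that this node cannot detect. A separable design exists if and only if these cones have trivial intersection on every source component, and the plant is detectable from $H$ together with the measurements of any one node. In that case a design can be obtained from local Riccati inequalities.

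Our main result concerns the rank of $H$. The benchmark is the number $b$ of scalar signals needed if the nodes simply broadcast linear combinations of their measurements. On a strongly connected graph, a separable design with $\rank H=b$ always exists. We prove that for plants without imaginary eigenvalues, separable designs can improve on this by at most the factor $1+3\delta$. Here $\delta$ measures the spread of the unstable eigenvalues. It does not involve the order of the plant, its sensors, or the size of the network. For example, if the unstable eigenvalues lie in $[1,2]$, then $\rank H\ge 0.91\,b$. When the required decay rate is large, no improvement is possible. In contrast, for neutrally stable plants with simple imaginary eigenvalues the least rank is about $\sqrt{2b}$, and we find it exactly.

The lower bound for unstable plants extends to time-varying and nonlinear gains and to additional observer states, provided the Lyapunov function remains separable and quadratic. It is therefore a limitation of this method of certifying convergence. Indeed, we give networks in which suitable constant gains succeed with scalar messages, while separable designs need the full estimate.

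Some of our tools have been used elsewhere. The duality argument follows the theorem of Barker, Berman and Plemmons on diagonal stability~\cite{BBP}. Separable Lyapunov functions were related to neutral supply rates on acyclic graphs in~\cite{JN}. The number $b$ is a version of the communication for omniscience of~\cite{CN,CW}. The main new step is to convert a solution of the LMI into a broadcast scheme. This is done by selecting rows of an analytic matrix function, using volume sampling~\cite{DRVW} and Jensen's formula.

Section~\ref{Formulation} states the problem, and Section~\ref{main} contains the results and their proofs. Examples and conclusions follow in Sections~\ref{example} and~\ref{Concl}.

\paragraph*{Notation}
The symbols $'$ and $^*$ stand for the transpose and the conjugate transpose, and $\otimes$ is the Kronecker product. Inequalities between Hermitian matrices refer to definiteness. $\Ker$ and $\Ran$ denote the null-space and the range; eigenspaces are taken over $\mathbf{C}$. We write $\diag[F_i]$ and $\col[F_i]$ for the block-diagonal matrix and the block column with blocks $F_i$, and $\mathbf{1}$ for a vector of ones. Norms are Euclidean or induced by the Euclidean norm.

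\section{The problem formulation}\label{Formulation}

\subsection{Graph theory}\label{graphs}

Let $\mathbf{G}$ be a digraph without self-loops on the node set $\mathbf{V}=\{1,\ldots,N\}$. Node $i$ receives information from the nodes in $\mathbf{V}_i$. The weights satisfy $\mathbf{a}_{ij}>0$ for $j\in\mathbf{V}_i$ and $\mathbf{a}_{ij}=0$ otherwise. The Laplacian is $\mathcal{L}=\diag[\sum_j\mathbf{a}_{ij}]-[\mathbf{a}_{ij}]$.

A \emph{source component} is a strongly connected component with no edges entering it. Let $\mathbf{D}$ be the set of nodes outside the source components. If $\mathbf{B}$ is a source component or $\mathbf{B}=\mathbf{D}$, let $\mathcal{L}_{\mathbf{B}}$ be the corresponding principal submatrix of $\mathcal{L}$. It is standard that there are numbers $\theta_i>0$ such that
\[
\hat{\mathcal{L}}_{\mathbf{B}}=\diag[\theta_i]\mathcal{L}_{\mathbf{B}}+\mathcal{L}_{\mathbf{B}}'\diag[\theta_i]\ge0,
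\]
where $\Ker\hat{\mathcal{L}}_{\mathbf{B}}$ is spanned by $\mathbf{1}$ for a source component, and $\hat{\mathcal{L}}_{\mathbf{D}}>0$. In the first case, $\theta$ is a positive left null vector of $\mathcal{L}_{\mathbf{B}}$~\cite[Lemmas~1 and~4]{Han2}. In the second, one uses the diagonal stability of the nonsingular M-matrix $\mathcal{L}_{\mathbf{D}}$~\cite{BP}.

\subsection{Motivating example: two unstable modes}

Let two nodes communicate in both directions with unit weights, and let
\[
A=\diag[1,2],\quad C_1=[1~0],\quad C_2=[0~1],\quad H=[1~1].
\]
The estimation errors obey
\[
\dot e_i=(A-L_iC_i)e_i+K_iH(e_j-e_i),\quad j\ne i.
\]
The gains $L_1=[2~0]'$, $L_2=[0~3]'$, $K_1=[0~9]'$, $K_2=[-4~0]'$ place all four eigenvalues at $-1$.

Nevertheless, no choice of gains admits a Lyapunov function $V=e_1'P_1e_1+e_2'P_2e_2$. At $e_1=[0~1]'$, $e_2=[1~0]'$ all correction terms vanish, and $\dot V=4e_1'P_1e_1+2e_2'P_2e_2>0$. The two errors grow at different rates, so the nodes will soon disagree. A separable function cannot exploit this, because the messages agree at the given instant. We will see that in general it is enough for the messages to agree in covariance.

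\subsection{The feasibility problem}

Consider the plant $\dot x=Ax$, $x\in\mathbf{R}^n$, the measurements $y_i=C_ix$, and the filters of~\cite{U13},
\begin{equation}\label{filter}
\dot{\hat x}_i=A\hat x_i+L_i(y_i-C_i\hat x_i)+K_i\sum_{j\in\mathbf{V}_i}\mathbf{a}_{ij}H(\hat x_j-\hat x_i),
\end{equation}
where $H\in\mathbf{R}^{m\times n}$. The errors $e_i=x-\hat x_i$ satisfy $\dot e=\mathcal{A}e$, with $e=\col[e_i]$ and
\[
\mathcal{A}=\diag[A-L_iC_i]-\diag[K_i](\mathcal{L}\otimes H).
\]
Given $\alpha\in\mathbf{R}$, a \emph{separable design with rate $\alpha$} is a collection of matrices $L_i$, $K_i$, $P_i>0$ such that
\begin{equation}\label{LMI}
P\mathcal{A}+\mathcal{A}'P+2\alpha P<0,\qquad P=\diag[P_i].
\end{equation}
This is an LMI in the variables $P_i$, $P_iL_i$, $P_iK_i$. Stabilization corresponds to $\alpha=0$. Feasibility depends only on the row space of $H$, so dependent rows of $H$ can always be deleted.

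Condition (\ref{LMI}) is the weakest condition of its kind. The vector dissipativity conditions of~\cite{U11,UL11} produce quadratic functions $V_i(e_i)$ whose sum is a strict Lyapunov function, and so they imply (\ref{LMI}) with $\alpha=0$. Hence our infeasibility results apply to those conditions at every $H_\infty$ level. Conversely, a solution of (\ref{LMI}) with $\alpha\ge0$ certifies a finite $H_\infty$ level when disturbances are added.

We wish to characterize the feasibility of (\ref{LMI}), and to find
\[
m_\alpha=\min\{\rank H:\ \text{(\ref{LMI}) is feasible}\}.
\]

\section{The Main Results}\label{main}

\subsection{Geometric conditions for feasibility}

Let $A_\alpha=A+\alpha I$, and let $\Lambda_\alpha$ be the set of eigenvalues of $A$ with $\re\lambda\ge-\alpha$. Let $\mathcal{C}_i$ be the undetectable subspace of $(C_i,A_\alpha)$. This is the largest $A$-invariant subspace of $\Ker C_i$ on which the spectrum of $A$ lies in $\Lambda_\alpha$. Let $\mathcal{O}_H$ be the unobservable subspace of $(H,A)$. Define the convex cones of real symmetric matrices
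\begin{align*}
\mathcal{X}_i&=\{X\ge0:\ C_iX=0,\ A_\alpha X+XA_\alpha'\ge0\},\\
\mathcal{W}_i&=\{HXH':\ X\in\mathcal{X}_i\}.
\end{align*}
One can regard $X\in\mathcal{X}_i$ as the covariance of an error which is invisible to sensor $i$ and decays no faster than at rate $\alpha$. Then $HXH'$ is the covariance of the resulting error in the message.

\begin{lemma}\label{cones}
\begin{enumerate}[(i)]
\item If $X\in\mathcal{X}_i$, then $\Ran X$ is an $A$-invariant subspace of $\mathcal{C}_i$.
\item If $Av=\lambda v$, $\lambda\in\Lambda_\alpha$ and $C_iv=0$, then $\re(vv^*)\in\mathcal{X}_i$.
\item $\mathcal{O}_H\cap\mathcal{C}_i=\{0\}$ if and only if $HXH'\ne0$ for every nonzero $X\in\mathcal{X}_i$.
\end{enumerate}
\end{lemma}

\emph{Proof: }
(i) If $Xz=0$, then $z'(A_\alpha X+XA_\alpha')z=0$. Semidefiniteness gives $(A_\alpha X+XA_\alpha')z=0$, that is, $XA_\alpha'z=0$. Thus $\Ker X$ is $A'$-invariant, and $\Ran X$ is an $A$-invariant subspace of $\Ker C_i$. Write $X=FF'$ with $F$ of full column rank, and $A_\alpha F=F\tilde A$. Then $\tilde A+\tilde A'\ge0$, so the eigenvalues of $\tilde A$ have nonnegative real parts.

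(ii) Take the real part of $A_\alpha vv^*+vv^*A_\alpha'=2(\re\lambda+\alpha)vv^*$.

(iii) If $X\in\mathcal{X}_i$ and $HXH'=0$, then $\Ran X\subseteq\mathcal{O}_H\cap\mathcal{C}_i$ by (i). Conversely, if this invariant subspace is nonzero, apply (ii) to an eigenvector in its complexification.
\hfill$\Box$

We can now state the feasibility criterion.

\begin{theorem}\label{T1}
For any digraph, any $H$ and any $\alpha\in\mathbf{R}$, the following statements are equivalent.
\begin{enumerate}[(a)]
\item The LMI (\ref{LMI}) is feasible.
\item Every source component $\mathbf{S}$ and every node $j$ satisfy
\begin{align}
\textstyle\bigcap_{i\in\mathbf{S}}\mathcal{W}_i&=\{0\},\label{cond1}\\
\mathcal{O}_H\cap\mathcal{C}_j&=\{0\}.\label{cond2}
\end{align}
\item There exist $P_i>0$, scalars $\ell_i>0$ and symmetric $m\times m$ matrices $Q_i$ such that $\sum_{i\in\mathbf{S}}Q_i=0$ for every source component $\mathbf{S}$, and for all $i\in\mathbf{V}$,
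\begin{equation}\label{local}
P_iA_\alpha+A_\alpha'P_i<\ell_iC_i'C_i+H'Q_iH.
\end{equation}
\end{enumerate}
If (c) holds, then for all sufficiently large $k$ the gains
\begin{equation}\label{gains}
L_i=\tfrac12\ell_iP_i^{-1}C_i',\qquad K_i=k\theta_iP_i^{-1}H'
\end{equation}
belong to a separable design with rate $\alpha$.
\end{theorem}

The proof uses two lemmas.

\begin{lemma}\label{obstruction}
If (b) fails, then there are $n\times n$ matrices $F_1,\ldots,F_N$, not all zero, such that for each $i$ we have $F_iF_i'\in\mathcal{X}_i$, and either $F_i=0$ or $HF_j=HF_i$ for all $j\in\mathbf{V}_i$.
\end{lemma}

\emph{Proof: }
If (\ref{cond2}) fails at node $i$, take a nonzero $X\in\mathcal{X}_i$ with $HXH'=0$. Put $F_i=X^{1/2}$ and $F_j=0$ for $j\ne i$.

If (\ref{cond1}) fails, take $X_i\in\mathcal{X}_i$ with $HX_iH'=W\ne0$ for all $i\in\mathbf{S}$. The rows of the matrices $HX_i^{1/2}$ have the same Gram matrix $W$. Hence there are orthogonal matrices $O_i$ for which $HX_i^{1/2}O_i$ does not depend on $i$. Put $F_i=X_i^{1/2}O_i$ on $\mathbf{S}$ and $F_i=0$ elsewhere. The claim follows because $\mathbf{V}_i\subseteq\mathbf{S}$ for $i\in\mathbf{S}$.
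\hfill$\Box$

\begin{lemma}\label{alternative}
Let $\Psi=\Psi'$ satisfy $\tr(\Psi X)>0$ for all nonzero $X\in\mathcal{X}_i$. Then $P_iA_\alpha+A_\alpha'P_i<\ell C_i'C_i+\Psi$ for some $P_i>0$ and $\ell>0$.
\end{lemma}

\emph{Proof: }
Otherwise, the convex set of matrices $\Psi+\ell C_i'C_i-P_iA_\alpha-A_\alpha'P_i$ is disjoint from the open cone of positive definite matrices. By separation, there is a nonzero $X\ge0$ such that
\[
\tr(\Psi X)+\ell\tr(C_iXC_i')\le\tr\bigl(P_i(A_\alpha X+XA_\alpha')\bigr)
\]
for all $P_i>0$ and $\ell>0$. Letting $\ell\to\infty$ gives $C_iX=0$. The right-hand side is bounded below over $P_i>0$, so $A_\alpha X+XA_\alpha'\ge0$. Thus $X\in\mathcal{X}_i$. Letting $P_i\to0$ and $\ell\to0$ gives $\tr(\Psi X)\le0$, a contradiction.
\hfill$\Box$

\emph{Proof of Theorem~\ref{T1}: }
(a)$\Rightarrow$(b). Suppose (b) fails, and let $F=\col[F_i]$ and $X_i=F_iF_i'$ come from Lemma~\ref{obstruction}. Whatever the gains, the $i$th block of $\mathcal{A}F$ equals $AF_i$ whenever $F_i\ne0$. Therefore
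\begin{multline*}
\tr\bigl(F'(P\mathcal{A}+\mathcal{A}'P+2\alpha P)F\bigr)\\
=\sum_i\tr\bigl(P_i(A_\alpha X_i+X_iA_\alpha')\bigr)\ge0.
\end{multline*}
Since $F\ne0$, this contradicts (\ref{LMI}).

(b)$\Rightarrow$(c). For a source component $\mathbf{S}$, consider the tuples $(HX_iH')_{i\in\mathbf{S}}$ with $X_i\in\mathcal{X}_i$ and $\sum_i\tr X_i=1$. They form a compact convex set, possibly empty. By (b) and Lemma~\ref{cones}(iii), it is disjoint from the subspace of tuples $(W,\ldots,W)$. Hence some linear functional $\sum_i\tr(Q_iW_i)$ vanishes on this subspace and is positive on the set. This means that $\sum_{i\in\mathbf{S}}Q_i=0$, and that $\tr(H'Q_iHX)>0$ for all nonzero $X\in\mathcal{X}_i$. For $i\in\mathbf{D}$, the latter property holds with $Q_i=I$. Now apply Lemma~\ref{alternative} with $\Psi=H'Q_iH$.

(c)$\Rightarrow$(a). Use the gains (\ref{gains}), and let $\mathbf{B}$ be a source component or $\mathbf{D}$. The corresponding diagonal block of the left-hand side of (\ref{LMI}) is
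\begin{equation}\label{block}
\diag[P_iA_\alpha+A_\alpha'P_i-\ell_iC_i'C_i]-k\,\hat{\mathcal{L}}_{\mathbf{B}}\otimes H'H.
\end{equation}
On the null-space of $\hat{\mathcal{L}}_{\mathbf{B}}\otimes H'H\ge0$, the vectors $He_i$ are all equal, and they are zero if $\mathbf{B}=\mathbf{D}$. In either case $\sum_{i\in\mathbf{B}}e_i'H'Q_iHe_i=0$. By (\ref{local}), the first term in (\ref{block}) is negative definite on this null-space. Finsler's lemma shows that (\ref{block}) is negative definite for all large $k$.

Now fix the gains, and multiply the matrices $P_i$, $i\in\mathbf{D}$, by $\eta>0$. Source components receive no information from other nodes. Hence the left-hand side of (\ref{LMI}) takes the form
$\left[\begin{smallmatrix}\Xi_1&\eta\Xi_3'\\ \eta\Xi_3&\eta\Xi_2\end{smallmatrix}\right]$ with $\Xi_1<0$ and $\Xi_2<0$. It is negative definite for small $\eta$.
\hfill$\Box$

\begin{remark}
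Multiplying all $P_i,Q_i,\ell_i$ by a small common factor turns (\ref{local}) into the Riccati inequalities
\[
P_iA_\alpha+A_\alpha'P_i+P_iBB'P_i-\ell_iC_i'C_i-H'Q_iH<0,
\]
for any given disturbance matrix $B$. These local inequalities, coupled only by $\sum_{i\in\mathbf{S}}Q_i=0$, are thus feasible whenever any separable design exists. The graph affects feasibility only through the node sets of its source components.
\end{remark}

For $\alpha=0$, condition (\ref{cond2}) is condition (ii) of~\cite[Theorem~1]{U13}. Condition (\ref{cond1}) takes the place of the requirement $\bigcap_i\mathcal{C}_i=\{0\}$ in that theorem. The two extreme cases show the difference.

\begin{corollary}\label{extreme}
If $\rank H=n$, then (\ref{LMI}) is feasible if and only if $\bigcap_{i\in\mathbf{S}}\mathcal{C}_i=\{0\}$ for every source component $\mathbf{S}$. If $\rank H=1$, it is feasible if and only if (\ref{cond2}) holds at every node and every source component contains a node with $\mathcal{C}_i=\{0\}$.
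\end{corollary}

\emph{Proof: }
In the first case take $H=I$, so that $\mathcal{W}_i=\mathcal{X}_i$, and use Lemma~\ref{cones}. In the second case take $m=1$. Under (\ref{cond2}), Lemma~\ref{cones} gives $\mathcal{W}_i=\{0\}$ if $\mathcal{C}_i=\{0\}$, and $\mathcal{W}_i=[0,\infty)$ otherwise.
\hfill$\Box$

More elaborate filters do not remove the obstruction. Consider nodes with errors $e_i$ and auxiliary states $\zeta_i$. Their dynamics may be nonlinear and time-varying, and may treat each neighbour differently. We require only that a node at rest makes no correction when it sees no discrepancy:
\begin{multline}\label{rest}
\zeta_i=0,\quad C_ie_i=0,\quad He_j=He_i\ \ \forall j\in\mathbf{V}_i\\
\Longrightarrow\quad \dot e_i=Ae_i,\quad \dot\zeta_i=0.
\end{multline}

\begin{corollary}\label{general}
Suppose (\ref{rest}) holds. Let $V=\sum_i\xi_i'\Pi_i(t)\xi_i$, where $\xi_i=[e_i'~\zeta_i']'$ and the matrices $\Pi_i(t)\ge cI$, $c>0$, are continuously differentiable. If $\dot V\le-2\beta V$ for all $t\ge0$ and all values of the states, then (\ref{LMI}) is feasible for every $\alpha<\beta$.
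\end{corollary}

\emph{Proof: }
Otherwise, take $F_i$ from Lemma~\ref{obstruction} and put $X_i=F_iF_i'$. Let $P_i(t)$ be the leading $n\times n$ block of $\Pi_i(t)$, and let $\psi(t)=\sum_i\tr(P_i(t)X_i)$. Evaluate $\dot V\le-2\beta V$ with all $\zeta_i=0$ and $e$ equal to a column of $\col[F_i]$, and sum over the columns. Nodes with $F_i=0$ contribute nothing, and (\ref{rest}) applies to the others. We obtain
\[
\dot\psi+\sum_i\tr\bigl(P_i(AX_i+X_iA')\bigr)\le-2\beta\psi.
\]
Since $X_i\in\mathcal{X}_i$, it follows that $\dot\psi\le-2(\beta-\alpha)\psi$. This contradicts $\psi(t)\ge c\sum_i\tr X_i>0$.
\hfill$\Box$

If arbitrarily fast convergence is required, the cones can be replaced by subspaces.

\begin{theorem}\label{T2}
The LMI (\ref{LMI}) is feasible for every $\alpha$ if and only if the following conditions hold:
\begin{enumerate}[(i)]
\item no source component $\mathbf{S}$ admits $A$-invariant subspaces $\mathcal{V}_i\subseteq\Ker C_i$, $i\in\mathbf{S}$, whose images $H\mathcal{V}_i$ are equal and nonzero;
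\item every pair $([C_i'~H']',A)$ is observable.
\end{enumerate}
\end{theorem}

\emph{Proof: }
Condition (ii) says that (\ref{cond2}) holds for every $\alpha$. If (\ref{cond1}) fails for some $\alpha$, with $HX_iH'=W\ne0$, then the subspaces $\Ran X_i$ have the common image $\Ran W$. By Lemma~\ref{cones}, they violate (i).

Conversely, let the subspaces $\mathcal{V}_i$ violate (i), and let the columns of $B$ be a basis of their common image. Choose a basis matrix $F_i$ of $\mathcal{V}_i$ with $HF_i=[B~0]$, and write $AF_i=F_iA_i$. For $X_i=F_iF_i'$ we have $HX_iH'=BB'\ne0$ and
\[
A_\alpha X_i+X_iA_\alpha'=F_i(A_i+A_i'+2\alpha I)F_i'.
\]
Hence $X_i\in\mathcal{X}_i$ for large $\alpha$, and (\ref{cond1}) fails.
\hfill$\Box$

\subsection{Message dimension for unstable plants}

We first define the benchmark. For a nonempty node set $\mathbf{T}$, let
\[
\mathcal{E}_\lambda(\mathbf{T})=\Ker(A-\lambda I)\cap\bigcap_{i\in\mathbf{T}}\Ker C_i .
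\]
For a node set $\mathbf{S}$ and a set $\Lambda$ of eigenvalues of $A$, let $b(\mathbf{S},\Lambda)$ be the minimum of $\sum_{i\in\mathbf{S}}r_i$ over nonnegative integers $r_i$ such that
\begin{equation}\label{cut}
\sum_{i\in\mathbf{S}\setminus\mathbf{T}}r_i\ge\dim\mathcal{E}_\lambda(\mathbf{T})
\quad\forall\lambda\in\Lambda,\ \ \emptyset\ne\mathbf{T}\subseteq\mathbf{S}.
\end{equation}
It is finite exactly when $\mathcal{E}_\lambda(\mathbf{S})=\{0\}$ for all $\lambda\in\Lambda$. We write $b_\alpha=b(\mathbf{V},\Lambda_\alpha)$.

The next lemma is the cut-set characterization of cooperative data exchange (cf.~\cite{CW}), applied to each eigenspace. It shows that $b_0$ is the least number of scalar combinations of local measurements which make the plant detectable at every node, if they are delivered to all nodes.

\begin{lemma}\label{broadcast}
The integers $r_i$ satisfy (\ref{cut}) if and only if there are real matrices $\Gamma_i$ with $r_i$ rows, $i\in\mathbf{S}$, such that $\col[\Gamma_iC_i]$ is injective on $\mathcal{E}_\lambda(\{j\})$ for all $j\in\mathbf{S}$ and $\lambda\in\Lambda$.
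\end{lemma}

\emph{Proof: }
Such a matrix is injective on $\mathcal{E}_\lambda(\mathbf{T})$, where its blocks with $i\in\mathbf{T}$ vanish. This gives (\ref{cut}).

For the converse we use Rado's theorem~\cite[Section~11.2]{Oxley}: given subspaces $\mathcal{U}_1,\ldots,\mathcal{U}_q$, the largest rank of a family of vectors $u_l\in\mathcal{U}_l$ is the minimum of $q-|\mathcal{J}|+\dim\sum_{l\in\mathcal{J}}\mathcal{U}_l$ over $\mathcal{J}\subseteq\{1,\ldots,q\}$.

Fix $\mathcal{E}=\mathcal{E}_\lambda(\{j\})$. For each $i$, take $r_i$ copies of the space of functionals on $\mathcal{E}$ spanned by the rows of $C_i$. Given $\mathcal{J}$, let $\mathbf{T}$ consist of $j$ and the nodes represented in $\mathcal{J}$. The expression in Rado's theorem is at least
\[
\sum_{i\in\mathbf{S}\setminus\mathbf{T}}r_i+\dim\mathcal{E}-\dim\mathcal{E}_\lambda(\mathbf{T})\ge\dim\mathcal{E}.
\]
Thus some complex $\Gamma_i$ give injectivity on $\mathcal{E}$. A corresponding minor is then a nonzero polynomial in the entries of the $\Gamma_i$. Almost all real $\Gamma_i$ therefore work for each of the finitely many pairs $(j,\lambda)$.
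\hfill$\Box$

For a nonempty finite set $\Lambda$ in the half-plane $\re\lambda>-\alpha$, define its \emph{spread}
\begin{equation}\label{spread}
\delta_\alpha(\Lambda)=\inf_{\re a>0}\ \max_{\lambda\in\Lambda}\ \frac{|\lambda+\alpha-a|^2}{4(\re\lambda+\alpha)\re a}.
\end{equation}
For example, if $\Lambda\subset[\lambda_0,\kappa\lambda_0]$ with $\lambda_0>0$, the choice $a=\lambda_0\sqrt\kappa$ gives
\begin{equation}\label{interval}
\delta_0(\Lambda)\le\tfrac14\bigl(\kappa^{1/2}+\kappa^{-1/2}-2\bigr).
\end{equation}
Our main result is the following bound.

\begin{theorem}\label{T3}
Suppose (\ref{LMI}) is feasible. Then for every source component $\mathbf{S}$ and every nonempty set $\Lambda$ of eigenvalues of $A$ with $\re\lambda>-\alpha$,
\begin{equation}\label{bound}
\rank H\ \ge\ \frac{b(\mathbf{S},\Lambda)}{1+3\delta_\alpha(\Lambda)}.
\end{equation}
\end{theorem}

The proof has two steps. The first associates with each node an analytic matrix function which annihilates the messages produced by the modes hidden from that node.

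\begin{lemma}\label{interpolation}
Let $H$ have full row rank $m\ge1$, let (\ref{local}) hold, and let $\re a>0$. Then there are complex $m\times m$ matrices $J_i$, $G_i$, and an $m\times m$ matrix function $U_i(s)$ analytic for $\re s>0$, such that
\begin{enumerate}[(i)]
\item $G_i^*G_i-J_i^*J_i=Q_i$, and $J_i+G_i$ is nonsingular;
\item $U_i(a)=0$, and $\|U_i(s)\|\le1$ for $\re s>0$;
\item $(J_i+U_i(s)G_i)Hv=0$ whenever $\re s>0$, $A_\alpha v=sv$ and $C_iv=0$.
\end{enumerate}
\end{lemma}

\emph{Proof: }
We omit the index $i$. Let
\[
\Omega(s)=P(sI-A_\alpha)+\tfrac12\ell C'C+\tfrac12H'QH.
\]
By (\ref{local}), $\Omega(s)$ has a positive definite Hermitian part for $\re s>0$. This property is preserved by inversion and by the map $\Omega\mapsto H\Omega H'$. Hence
\[
Z(s)=\bigl(H\Omega(s)^{-1}H'\bigr)^{-1}
\]
is analytic, and $Z(s)+Z(s)^*>0$, for $\re s>0$. If $s$ and $v$ are as in (iii), then $\Omega(s)v=\frac12H'QHv$. Multiplying by $Z(s)H\Omega(s)^{-1}$ gives
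\begin{equation}\label{zero}
\bigl(Z(s)-\tfrac12Q\bigr)Hv=0.
\end{equation}

We now apply a Cayley transform normalized at $a$, as in Nevanlinna--Pick interpolation. Let $Z_0=Z(a)$ and $E=(Z_0+Z_0^*)^{1/2}$, and define
\begin{align*}
J&=E^{-1}(Z_0-\tfrac12Q), & D(s)&=E^{-1}(Z(s)+Z_0^*)E^{-1},\\
G&=E^{-1}(Z_0^*+\tfrac12Q), & U(s)&=I-D(s)^{-1}.
\end{align*}
Then $J+G=E$, and so
\[
G^*G-J^*J=E^2-EJ-J^*E=Q.
\]
This proves (i). Next, $D(a)=I$ and $D+D^*>I$. Thus $D$ is invertible, $U(a)=0$, and for every vector $y$,
\[
\|UDy\|^2=\|Dy\|^2-y^*(D+D^*-I)y\le\|Dy\|^2.
\]
This proves (ii). Finally,
\[
J+UG=D^{-1}(DE-G)=D^{-1}E^{-1}\bigl(Z(s)-\tfrac12Q\bigr),
\]
and (iii) follows from (\ref{zero}).
\hfill$\Box$

The second step shows that after these functions are stacked, a small number of rows retain full rank throughout a disc. The bound does not depend on the total number of rows.

\begin{lemma}\label{selection}
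Let $J,G\in\mathbf{C}^{q\times m}$ satisfy $J^*J=G^*G>0$. Let $U(z)$ be a $q\times q$ matrix function analytic for $|z|<1$, with $U(0)=0$ and $\|U(z)\|\le1$. Then for every $\rho\in(0,1)$ there is a set of at most
\[
\Bigl(1+\frac{3\rho^2}{1-\rho^2}\Bigr)m
\]
rows of $M(z)=J+U(z)G$ which has rank $m$ at every point of the disc $|z|\le\rho$.
\end{lemma}

\emph{Proof: }
After multiplying $J$ and $G$ on the right by $(J^*J)^{-1/2}$, we may assume that $J^*J=G^*G=I$. The Schwarz lemma gives $\|U(z)\|\le|z|$. Hence $\|M(z)w\|\ge(1-|z|)\|w\|$, and $M(z)$ has rank $m$ for all $|z|<1$.

Fix $t\in(\rho,1)$, and let $\langle\cdot\rangle$ denote the mean over the circle $|z|=t$. Since $\langle U\rangle=U(0)=0$,
\[
\langle M^*M\rangle=I+G^*\langle U^*U\rangle G\le(1+t^2)I.
\]
By the concavity of $\ln\det$,
\begin{equation}\label{logdet}
\langle\ln\det M^*M\rangle\le m\ln(1+t^2).
\end{equation}

For a set $\mathcal{I}$ of $m$ rows, let $\Delta_{\mathcal{I}}(z)$ be the corresponding minor of $M(z)$. The Cauchy--Binet formula states that $\det M^*M=\sum_{\mathcal{I}}|\Delta_{\mathcal{I}}|^2$. In particular, the numbers $\pi_{\mathcal{I}}=|\Delta_{\mathcal{I}}(0)|^2$ add up to one. From now on we consider only sets with $\pi_{\mathcal{I}}>0$.

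Let $\nu_{\mathcal{I}}$ be the number of zeros of $\Delta_{\mathcal{I}}$ in $|z|\le\rho$, counted with multiplicity. Jensen's formula gives
\[
\nu_{\mathcal{I}}\ln(t^2/\rho^2)\le\bigl\langle\ln\bigl(|\Delta_{\mathcal{I}}|^2/\pi_{\mathcal{I}}\bigr)\bigr\rangle.
\]
Also, the concavity of the logarithm gives, at every $z$,
\[
\sum_{\mathcal{I}}\pi_{\mathcal{I}}\ln\bigl(|\Delta_{\mathcal{I}}|^2/\pi_{\mathcal{I}}\bigr)\le\ln\det M^*M.
\]
Combining these inequalities with (\ref{logdet}), we obtain
\begin{equation}\label{zeros}
\min_{\mathcal{I}}\nu_{\mathcal{I}}\le\sum_{\mathcal{I}}\pi_{\mathcal{I}}\nu_{\mathcal{I}}\le m\,\frac{\ln(1+t^2)}{\ln(t^2/\rho^2)}.
\end{equation}
If $\rho^2<1/3$, take $t^2=3\rho^2$; the fraction in (\ref{zeros}) is then at most $3\rho^2$. If $\rho^2\ge1/3$, let $t\to1$; the fraction tends to $\ln2/\ln\rho^{-2}\le1/(1-\rho^2)$. In both cases, some $\mathcal{I}$ satisfies $\nu_{\mathcal{I}}\le3m\rho^2/(1-\rho^2)$.

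The rows in $\mathcal{I}$ have rank $m$ except at the zeros of $\Delta_{\mathcal{I}}$. Suppose they have rank $m-d$ at a point $z_0$ with $|z_0|\le\rho$. After a constant invertible change of columns, $d$ columns of this square submatrix vanish at $z_0$. Hence $z_0$ is a zero of multiplicity at least $d$. Since $M(z_0)$ has rank $m$, adding $d$ suitable rows restores the rank at $z_0$. Doing so at every zero in the disc adds at most $\nu_{\mathcal{I}}$ rows.
\hfill$\Box$

\emph{Proof of Theorem~\ref{T3}: }
If $H=0$, then (\ref{cond2}) gives $\mathcal{C}_i=\{0\}$ for all $i$, and $b(\mathbf{S},\Lambda)=0$. Otherwise, we may assume that $H$ has full row rank $m\ge1$.

Fix $\delta>\delta_\alpha(\Lambda)$, and choose $a$ for which the maximum in (\ref{spread}) is at most $\delta$. The map $z=(s-a)/(s+\bar a)$ takes the half-plane $\re s>0$ onto the unit disc, and
\[
\frac{|z|^2}{1-|z|^2}=\frac{|s-a|^2}{4\re s\,\re a}.
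\]
Thus the image $z_\lambda$ of $\lambda+\alpha$ satisfies $|z_\lambda|\le\rho$ for every $\lambda\in\Lambda$, where $\rho^2/(1-\rho^2)=\delta$.

Take the matrices in Theorem~\ref{T1}(c), and apply Lemma~\ref{interpolation} at each $i\in\mathbf{S}$. Put $J=\col[J_i]$, $G=\col[G_i]$ and $U=\diag[U_i]$, and regard $U$ as a function of $z$. Then
\[
G^*G-J^*J=\sum_{i\in\mathbf{S}}Q_i=0.
\]
If $Jw=0$, this gives $Gw=0$, and hence $w=0$ because $J_i+G_i$ is nonsingular. Lemma~\ref{selection} therefore applies. It yields a submatrix $\hat M(z)$ of $J+U(z)G$ with at most $(1+3\delta)m$ rows, such that $\hat M(z_\lambda)$ is injective for every $\lambda\in\Lambda$.

Let $r_i$ be the number of rows of $\hat M$ taken from the block of node $i$. We claim that these integers satisfy (\ref{cut}). Let $\lambda\in\Lambda$ and $\emptyset\ne\mathbf{T}\subseteq\mathbf{S}$. By (\ref{cond2}), $H$ is injective on $\mathcal{E}_\lambda(\mathbf{T})$, and hence so is $\hat M(z_\lambda)H$. By Lemma~\ref{interpolation}(iii), the rows of $\hat M(z_\lambda)H$ which belong to nodes of $\mathbf{T}$ vanish on $\mathcal{E}_\lambda(\mathbf{T})$. There must be at least $\dim\mathcal{E}_\lambda(\mathbf{T})$ other rows, which proves the claim.

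Consequently, $b(\mathbf{S},\Lambda)\le\sum_ir_i\le(1+3\delta)m$. It remains to let $\delta\downarrow\delta_\alpha(\Lambda)$.
\hfill$\Box$

On a strongly connected graph, there is an upper bound of the same form.

\begin{corollary}\label{dimension}
Suppose $\mathbf{G}$ is strongly connected, $\Lambda_\alpha\ne\emptyset$ and $\bigcap_i\mathcal{C}_i=\{0\}$. Then (\ref{LMI}) is feasible with a matrix $H=\col[\Gamma_iC_i]$ having $b_\alpha$ rows. If, in addition, $A$ has no eigenvalues with $\re\lambda=-\alpha$, then
\[
\frac{b_\alpha}{1+3\delta_\alpha(\Lambda_\alpha)}\le m_\alpha\le b_\alpha,
\]
and $m_\alpha=b_\alpha$ whenever $3n\delta_\alpha(\Lambda_\alpha)<1$. In particular, $m_\alpha=b_\alpha$ if $\alpha>(1+\sqrt n)\varrho$, where $\varrho$ is the spectral radius of $A$.
\end{corollary}

\emph{Proof: }
Take $H=\col[\Gamma_iC_i]$ from Lemma~\ref{broadcast}, with $\sum_ir_i=b_\alpha$. Then (\ref{cond2}) holds by the Hautus test. If $W\in\mathcal{W}_i$, the $i$th diagonal block of $W$ is $\Gamma_iC_iXC_i'\Gamma_i'=0$. A matrix in $\bigcap_i\mathcal{W}_i$ is thus semidefinite with zero diagonal, and so it is zero. Theorem~\ref{T1} gives $m_\alpha\le b_\alpha$.

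The lower bound is Theorem~\ref{T3}. Since $m_\alpha\le n$, it implies $b_\alpha-m_\alpha\le3n\delta_\alpha(\Lambda_\alpha)$, and the left-hand side is an integer. Finally, if $\alpha>(1+\sqrt n)\varrho$, the choice $a=\alpha$ in (\ref{spread}) gives
\[
\delta_\alpha(\Lambda_\alpha)\le\frac{\varrho^2}{4\alpha(\alpha-\varrho)}\le\frac1{4n}.
\]
\hfill$\Box$

By (\ref{interval}), $m_0\ge0.91\,b_0$ if $\Lambda_0\subset[1,2]$, and $m_0\ge0.47\,b_0$ if $\Lambda_0\subset[1,10]$. Exchanging estimates of compressed measurements is thus a nearly optimal choice of $H$ for such plants.

\begin{remark}
For a fixed $a$, the maximum in (\ref{spread}) is continuous in $\alpha$. Letting $\alpha\uparrow\beta$, we see that (\ref{bound}) holds with $\alpha=\beta$ for all the filters in Corollary~\ref{general}. With $\beta=0$, this includes arguments which establish only $\dot V\le0$.
\end{remark}

\subsection{Message dimension for neutrally stable plants}

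Theorem~\ref{T3} does not cover eigenvalues on the line $\re\lambda=-\alpha$. For such eigenvalues the answer is different.

\begin{theorem}\label{T4}
\begin{enumerate}[(i)]
\item If (\ref{LMI}) is feasible and $\rank H=m\ge1$, then every source component contains a set $\mathbf{T}$ of at most $m(m+1)/2$ nodes such that $\bigcap_{i\in\mathbf{T}}\mathcal{C}_i=\{0\}$.
\item Suppose $\mathbf{G}$ is strongly connected, $\bigcap_i\mathcal{C}_i=\{0\}$, and all eigenvalues in $\Lambda_\alpha$ are simple and satisfy $\re\lambda=-\alpha$. Then
\[
m_\alpha=\Bigl\lceil\tfrac12\bigl(\sqrt{8b_\alpha+1}-1\bigr)\Bigr\rceil.
\]
\end{enumerate}
\end{theorem}

\emph{Proof: }
(i) Let $H$ have $m$ rows, and put $d=m(m+1)/2$. The convex sets $\{W\in\mathcal{W}_i:\tr W=1\}$, $i\in\mathbf{S}$, lie in an affine space of dimension $d-1$. By (\ref{cond1}), they have no common point. Helly's theorem gives a set $\mathbf{T}$ of at most $d$ nodes with $\bigcap_{i\in\mathbf{T}}\mathcal{W}_i=\{0\}$. If $\bigcap_{i\in\mathbf{T}}\mathcal{C}_i$ were nonzero, its complexification would contain an eigenvector $v$. By Lemma~\ref{cones} and (\ref{cond2}), $H\re(vv^*)H'$ would be a nonzero element of $\bigcap_{i\in\mathbf{T}}\mathcal{W}_i$, a contradiction.

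(ii) Write $b=b_\alpha$. If $b=0$, then all $\mathcal{C}_i=\{0\}$ and $H=0$ is feasible. Let $b\ge1$. Say that node $i$ observes $\lambda$ if $\mathcal{E}_\lambda(\{i\})=\{0\}$. For simple eigenvalues, (\ref{cut}) says that each $\lambda\in\Lambda_\alpha$ which some node fails to observe is observed by a node with $r_i\ge1$. Hence $b$ is the least number of nodes which together observe all of $\Lambda_\alpha$. Since $H=0$ violates (\ref{cond2}), part (i) gives $m_\alpha(m_\alpha+1)/2\ge b$.

Conversely, let $m(m+1)/2\ge b$. Choose $h_1,\ldots,h_b\in\mathbf{R}^m$ such that the matrices $h_jh_j'$ are linearly independent. Number the nodes so that nodes $1,\ldots,b$ observe all of $\Lambda_\alpha$. For each $\lambda\in\Lambda_\alpha$, choose an eigenvector $v_\lambda$ and a node $j(\lambda)\le b$ which observes $\lambda$, with $v_{\bar\lambda}=\bar v_\lambda$ and $j(\bar\lambda)=j(\lambda)$. There is a real matrix $H$ with $Hv_\lambda=h_{j(\lambda)}\ne0$ for all $\lambda\in\Lambda_\alpha$. It satisfies (\ref{cond2}).

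By Lemma~\ref{cones}(i), every $X\in\mathcal{X}_i$ has the form $\sum x_{\lambda\mu}v_\lambda v_\mu^*$, where $\lambda$ and $\mu$ range over the eigenvalues in $\Lambda_\alpha$ not observed by node $i$. The coefficient matrix of $A_\alpha X+XA_\alpha'$ has entries $(\lambda-\mu)x_{\lambda\mu}$, because $\bar\mu+2\alpha=-\mu$. It is semidefinite and has zero diagonal, so $x_{\lambda\mu}=0$ for $\lambda\ne\mu$. Therefore, for $i\le b$, the cone $\mathcal{W}_i$ lies in the span of the matrices $h_jh_j'$, $j\ne i$. These $b$ spans have trivial intersection, and Theorem~\ref{T1} applies.
\hfill$\Box$

\begin{remark}
Since (\ref{LMI}) is strict, a design in Theorem~\ref{T4}(ii) remains valid when $A$ is replaced by $A+\varepsilon I$ with a small $\varepsilon>0$. Hence the denominator in (\ref{bound}) cannot be replaced by an absolute constant. We do not claim that its dependence on $\delta_\alpha$ is optimal.
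\end{remark}

\section{Examples}\label{example}

\subsection{A six-node ring}

The example in~\cite[Section~IV]{U13} has six distinct unstable eigenvalues and six nodes on a directed ring. The plant is jointly observable, but it is not detectable at any single node. It was noted there that $(H,A)$ is observable if $H$ selects the third and fifth coordinates. These coordinates are measured by nodes 2 and 4, so $H$ has the form $\col[\Gamma_iC_i]$. As in the proof of Corollary~\ref{dimension}, (\ref{LMI}) is feasible with this $H$ at every rate. By Corollary~\ref{extreme}, it is infeasible for every $H$ of rank one when $\alpha\ge0$. Thus $m_\alpha=2$ for all $\alpha\ge0$, although almost every $H$ of rank one makes the network detectable.

\subsection{Scalar messages versus full estimates}

Let $n=N\ge2$ and $A=\diag[\lambda_1,\ldots,\lambda_N]$, with distinct $\lambda_i\in[1,2]$. Let $C_i=d_i'$, where $d_i$ is the $i$th unit vector, and let the graph be a directed ring with unit weights. Here $b_0=N$, so Corollary~\ref{dimension} gives $m_0\ge0.91N$. Theorem~\ref{T1} shows that in fact $m_0=N$.

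To see this, suppose $Hx=0$ with $x\ne0$. Put $\tilde A=A-\frac32I$ and $z_i=\lambda_i-\frac32$, so that $|z_i|\le\frac12$. Define
\[
f_{il}=(\tilde A^l-z_i^lI)x,\qquad X_i=\sum_{l\ge1}f_{il}f_{il}'.
\]
Then $C_iX_i=0$. The vectors $Hf_{il}=H\tilde A^lx$ do not depend on $i$, and hence neither does $HX_iH'$. Also, $f_{i1}=(A-\lambda_iI)x\ne0$ for some $i$.

Let $F_i$ map a square summable sequence $u$ to $\sum_lu_lf_{il}$, so that $X_i=F_iF_i^*$. Since $\tilde Af_{il}=f_{i,l+1}-z_i^lf_{i1}$, we have $\tilde AF_i=F_iT_i$, where
\[
T_iu=\Bigl(-\sum_{l\ge1}z_i^lu_l,\ u_1,\ u_2,\ldots\Bigr),\qquad\|T_i\|^2\le\tfrac43.
\]
Therefore, for all $\alpha\ge-\frac13$,
\[
A_\alpha X_i+X_iA_\alpha'=F_i\bigl((3+2\alpha)I+T_i+T_i^*\bigr)F_i^*\ge0.
\]
Thus $X_i\in\mathcal{X}_i$, and (\ref{cond1}) or (\ref{cond2}) fails. Every separable design with $\alpha\ge0$ needs $\rank H=N$. So does every filter covered by Corollary~\ref{general} with $\beta\ge0$.

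On the other hand, the filters (\ref{filter}) can be stabilized with the single row $H=\mathbf{1}'$. The construction uses the averaging effect of strong coupling; cf.~\cite{LS}. Let $\chi(s)=\prod_i(s-\lambda_i)$ and $L_i=c_id_i$. The diagonal matrix $A_i=A-L_iC_i$ has the characteristic polynomial $\chi_i=\chi+c_i\chi/(s-\lambda_i)$. The polynomials $\chi/(s-\lambda_i)$ span all polynomials of degree less than $N$, so we can choose the $c_i$ to make $\sum_i\chi_i$ Hurwitz. After a small perturbation of the $c_i$, each $A_i$ also has distinct eigenvalues.

Let $\phi(s)=(s+1)^{N-1}$. By partial fractions, choose $K_i$ such that $H(sI-A_i)^{-1}K_i=k\phi/\chi_i$. Then
\[
\det(sI-\mathcal{A})=\prod_{i=1}^N(\chi_i+k\phi)-(k\phi)^N .
\]
Let $k\to\infty$. Divided by $k^{N-1}$, this polynomial tends to the Hurwitz polynomial $\phi^{N-1}\sum_i\chi_i$, which accounts for $N^2-N+1$ roots. With $s=k\sigma$, and divided by $k^{N^2}$, it tends to $\sigma^{N(N-1)}((\sigma+1)^N-1)$. The remaining $N-1$ roots are therefore asymptotic to $k(\omega-1)$, where $\omega^N=1$ and $\omega\ne1$. Hence $\mathcal{A}$ is Hurwitz for large $k$.

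\section{Conclusions}\label{Concl}

We have characterized the feasibility of separable quadratic designs for continuous-time observer networks with a common matrix $H$. Feasibility is decided by the message covariances which the nodes of a source component cannot tell apart, and it can be far more demanding than detectability. On strongly connected graphs, when the unstable eigenvalues have bounded spread and none are imaginary, the least message dimension is within a constant factor of that needed to broadcast compressed measurements. For neutrally stable plants with simple imaginary eigenvalues, it follows a square root law.

To use substantially shorter messages, a design method must leave the class studied here, for instance by coupling the errors of different nodes in its Lyapunov function or by letting $H$ depend on the node. The corresponding questions for node-dependent matrices $H_i$ and for a prescribed $H_\infty$ level are not settled by our results.

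\end{document}
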